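# Exact Decomposition of Long-Run Dynamic Pricing for Interacting Non-Perishable Products With Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer fills $m$ shelf slots from independent streams of i.i.d. non-perishable products. Each product comes in a finite batch and sells at a Poisson rate equal to an unknown scale factor times a known function of all prices in the store. The scale factors have independent priors with compact support in $(0,\infty)$, and there are no holding costs. The retailer sets prices, learns from sales and replaces products to maximize long-run average profit. We prove that this problem can be solved one product at a time, for every catalog of products, if and only if the demand function obeys $m$ independent linear identities. For substitutes, this means that demand follows a Markov chain choice model in which transitions out of a product may depend on its price. Multinomial logit is an example. When the identities hold, we construct an exactly optimal policy from single-product stopping problems and $m$ scalars. Under discounting this policy loses at most a constant, but exact decomposition for every catalog requires that there be no cross-price effects.

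**Keywords:** Dynamic pricing, Bayesian demand learning, Markov chain choice, decomposition, intensity control, optimal stopping.

## 1 Introduction

This paper asks when a store of interacting products can be managed one product at a time without any loss of profit.

A product on display occupies space that its successor could use, and its price moves customers toward or away from its neighbors. Araman and Caldentey (2009) capture the first effect by an exogenous opportunity cost $R$. They study how to price one product, learn its market size and decide when to drop it. They leave open how $R$ should be computed and how to treat a menu of substitutes and complements. These questions belong together. With interacting products, the state includes every inventory and every belief, and it is not clear that a product has an opportunity cost of its own.

Section 2 describes a multi-product version of their model. Our main criterion is long-run average profit from a fixed amount of shelf space, whereas theirs is discounted. Section 3 introduces a class of demand functions that we call *conservative*. Section 4 solves a single-product problem in which the opportunity cost depends on the price. Section 5 solves the store problem for conservative demand and proves that the class cannot be enlarged. Section 6 gives extensions, and Section 7 concludes.

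Our main contribution is an equivalence. Suppose that cross-price effects are known, scale factors are independent, replacements are i.i.d. and immediate, and holding stock is free. If demand is conservative, each slot can ignore the inventories and beliefs of all the others, and the resulting policy is optimal among all centralized policies. This holds for every $m$, with no asymptotic scaling. If demand is not conservative, there is a catalog for which every such local policy loses profit at a positive rate. Among substitute demand systems, the conservative ones are exactly the Markov chain choice models with price-dependent transitions.

The solution has three managerial consequences in this setting. First, the opportunity cost is a *tariff*: a schedule of internal charges whose store-wide total does not depend on prices. Exactly one tariff makes every slot break even. Second, given that tariff, a product's price depends on its history only through the posterior mean of its market size. Remaining stock and residual uncertainty matter only for the decision to drop it. Third, repeatedly resetting the charges to match expected returns converges to the correct tariff.

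We close with related work. Farias and Van Roy (2010) give a performance guarantee for a heuristic in a discounted single-product model. Caro and Gallien (2007) and Brown and Smith (2020) treat Bayesian assortment problems by Lagrangian relaxation, in the tradition of Whittle (1988) and Adelman and Mersereau (2008). Such relaxations give bounds and, under suitable conditions, asymptotic optimality. With customer choice and finite inventories, decomposition is a standard approximation (Liu and van Ryzin 2008, Zhang and Adelman 2009), and finite-horizon pricing of substitutes is still approached by approximate methods (Su, Désir and Parmentier 2026). Agrawal et al. (2019) obtain regret bounds for logit demand by using no-purchase events to separate the products' observations.

The Markov chain choice model is developed by Blanchet, Gallego and Goyal (2016). Closest to our work are Feldman and Topaloglu (2017), Dong, Simsek and Topaloglu (2019), and Kleywegt and Shao (2022). They solve static, single-resource and deterministic network problems under that model. Our tariffs generalize the customer values in their static formulations. The use of policy-independent identities recalls Bertsimas and Niño-Mora (1996), and the break-even argument is related to Samuelson's (1951) nonsubstitution theorem. We know of no earlier exact solution of the stochastic problem studied here, nor of a characterization of the demand functions for which it decomposes.

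## 2 Model Description

Slot $i\in\{1,\dots,m\}$ has a compact set $A_i\subset[0,\infty)$ containing at least two prices. Let $A=\prod_i A_i$. The unscaled demand function $\lambda:A\to\mathbb R^m$ is known and continuous, with $0<\ell\le\lambda_i\le L$.

A product *type* $z$ for slot $i$ consists of:

- a batch size $n_z\ge1$ and a nonempty compact price list $A_z\subseteq A_i$;
- a prior $\mu_z$ for the scale factor $\theta$, supported in $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$;
- a payoff $S_z(k)$, received if the product is removed after $k$ sales.

The payoff represents salvage value net of purchasing and switching costs. It is finite for $k=n_z$. For $k<n_z$, the value $-\infty$ means that removal is forbidden. Thus both cases of Araman and Caldentey, with and without stopping, are included.

A *catalog* gives each slot a distribution on finitely many types. We require that discarding every product on arrival be unprofitable or forbidden:

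$$\mathbb E[S_z(0)]<0\quad\text{in every slot}. \tag{1}$$

Each slot draws an i.i.d. sequence of products. The type is observed on arrival, but $\theta$ is not. The *exposure* of a product in slot $i$ is $s=\int\lambda_i(p_t)\,dt$, integrated over its time on display. Its cumulative sales are $D(\theta s)$, where $D$ is its own unit-rate Poisson process. Primitives are independent across products and slots. A product is removed at stock-out or earlier and is replaced at once.

A *policy* chooses predictable prices and nonanticipating removals, using all observed types and sales and an independent random seed. Removal on arrival is allowed. The expected number of removals by time $T$ must be $O(1+T)$. Let $\Pi(T)$ be revenue plus removal payoffs in $[0,T]$. The average and discounted criteria are

$$J_0=\liminf_{T\to\infty}\frac{\mathbb E\,\Pi(T)}{T},\qquad J_r=\mathbb E\int_{[0,\infty)}e^{-rt}\,d\Pi(t)=r\int_0^\infty e^{-rt}\,\mathbb E\,\Pi(t)\,dt\quad(r>0).$$

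The likelihood of an observed history depends on the scale factors through one factor $\theta^ke^{-\theta s}$ per product. Posteriors therefore remain independent. A product with $k$ sales and exposure $s$ has posterior mean

$$\bar\theta(k,s)=\frac{Z_{k+1}(s)}{Z_k(s)},\qquad Z_k(s)\triangleq\int\theta^ke^{-\theta s}\,\mu_z(d\theta). \tag{2}$$

Its sales intensity in the retailer's filtration is $\bar\theta(k,s)\lambda_i(p_t)$.

A policy is *local* if each slot's prices and removals, as functions of its cumulative exposure, are determined by the seed and by its own types and sales in that clock. In particular, any policy that manages each product from its own inventory and belief is local. The products still interact, since every price affects the speed of every clock.

## 3 Conservative Demand Systems

Suppose slot $i$ is charged $\phi_i(p_i)$ per unit of exposure. We call $\phi=(\phi_1,\dots,\phi_m)$ a *tariff* if, for some constant $w(\phi)$,

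$$\sum_{i=1}^m\lambda_i(p)\,\phi_i(p_i)=w(\phi)\qquad\text{for all }p\in A. \tag{3}$$

Tariffs form a vector space. We call $\lambda$ *conservative* if this space has dimension $m$. Write $\pi_i\phi_i=\int\phi_i\,d\pi_i$, and let $\|\cdot\|$ be the supremum norm.

**Proposition 1** *Let $\pi_i$ be a probability measure on $A_i$ for each $i$.*

i) *Tariffs are continuous. A tariff with $\min\phi_i\le0\le\max\phi_i$ for all $i$ is zero. Hence $\phi\mapsto(\pi_i\phi_i)_i$ is injective, and the dimension is at most $m$.*

ii) *If $\lambda$ is conservative, this map is bijective and $\|\phi\|\le C\max_i|\pi_i\phi_i|$, with $C$ independent of $\pi$. Moreover, there is $x(\pi)\in[\ell,L]^m$ such that every tariff satisfies*

$$w(\phi)=\sum_i x_i(\pi)\,\pi_i\phi_i. \tag{4}$$

Proof: See Section A1 in Appendix A. □

If each $\lambda_i$ depends only on $p_i$, the tariffs are $\phi_i=g_i/\lambda_i$ with $g\in\mathbb R^m$. Slot $i$ then pays rent $g_i$ per unit of time, the counterpart of $rR$ in Araman and Caldentey. For an attraction model, including logit,

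$$\lambda_i(p)=\frac{v_i(p_i)}{1+\sum_jv_j(p_j)},\qquad \phi_i(p_i)=\sum_jg_j+\frac{g_i}{v_i(p_i)},\qquad w(\phi)=\sum_jg_j. \tag{5}$$

More generally, $\lambda$ is a *Markov chain model* if

$$\lambda_i(p)=\beta_i(p_i)\,y_i(p),\qquad y_j(p)=b_j+\sum_i y_i(p)\,Q_{ij}(p_i), \tag{6}$$

where $b\ge0$, $\beta_i>0$, $Q_{ij}\ge0$ and $\beta_i+\sum_jQ_{ij}\le1$. Customers enter at slot $j$ at rate $b_j$. A customer at slot $i$ selects it with probability $\beta_i$, moves to $j$ with probability $Q_{ij}$, and otherwise leaves.

We say that the products are *substitutes* if raising $p_i$ never lowers $\lambda_j$ for $j\ne i$ and never raises $\sum_j\lambda_j$.

**Proposition 2** *Every Markov chain model is conservative, with tariffs*

$$\phi_i(p_i)=\frac{u_i-\sum_jQ_{ij}(p_i)\,u_j}{\beta_i(p_i)},\qquad w(\phi)=b\cdot u,\qquad u\in\mathbb R^m. \tag{7}$$

*Conversely, every conservative demand function for substitutes is a Markov chain model.*

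Proof: See Section A2 in Appendix A. □

Remarks.

1. Under (7), slot $i$ pays $u_i$ for each visitor and receives $u_j$ for each visitor it passes to slot $j$.
2. The first claim uses only (6) and the invertibility of $I-Q$. It therefore also covers complements that arise when customers continue shopping after a selection.
3. The proof recovers $(b,\beta,Q)$ from changes in one price at a time, which gives a test. Take $m=2$ and $\lambda_i=1-p_i+\gamma p_j$ on $[0,1/2]^2$, with $0<\gamma<1$. At a common price $p>0$, the recovered model predicts $(1-p)/(1-\gamma p)\ne1-p+\gamma p$. This linear system is not conservative.

## 4 Dynamic Pricing of One Product Under a Tariff

Fix a slot $i$ and a continuous charge $\phi_i$. A *rule* observes the type of one new product, prices it in its exposure clock, and decides when to remove it. Its *surplus* is its expected profit less its expected charges $\int\phi_i(p_s)\,ds$.

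For a given type, whose subscript we omit, let

$$F(x)\triangleq\max_{p\in A_z}\{xp-\phi_i(p)\},$$

and let $P(x)$ be the largest maximizer. Set $H_n=S(n)Z_n$. For $k=n-1,\dots,0$, define

$$H_k(s)\triangleq\max_{\sigma\in[s,\infty]}\left\{\int_s^\sigma\Big[Z_k(u)F\big(\bar\theta(k,u)\big)+H_{k+1}(u)\Big]du+S(k)Z_k(\sigma)\right\}, \tag{8}$$

where the last term is zero at $\sigma=\infty$. Put $h_z(k,s)=H_k(s)/Z_k(s)$ and $G_i(\phi_i)=\mathbb E[h_z(0,0)]$. Whatever the prior, (8) involves only one-dimensional integrals and running maxima.

The *$\phi$-rule* posts the price $P(\bar\theta(k,s))$ and removes the product as soon as $h(k,s)=S(k)$.

**Proposition 3**

i) *The function $h$ is bounded and locally Lipschitz in $s$, and $h(k,s)\ge S(k)$. For $k<n$ and almost every $s$,*

$$\partial_sh(k,s)+\bar\theta(k,s)\big[h(k+1,s)-h(k,s)\big]+F\big(\bar\theta(k,s)\big)\le0, \tag{9}$$

*with equality where $h(k,s)>S(k)$.*

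ii) *The maximum surplus is $G_i(\phi_i)$, and the $\phi$-rule attains it.*

iii) *Under this rule, the price weakly falls between sales and weakly rises at each sale. If $\phi_i\ge0$, there are deadlines $s_k\in[0,\infty]$ such that a product with $k$ sales is removed once $s\ge s_k$.*

Proof: See Section A3 in Appendix A. □

## 5 Dynamic Pricing of the Whole Store

A tariff *breaks even* if $G_i(\phi_i)=0$ for every $i$. To find one, consider a rule with expected profit $f_i$ and expected exposure $e_i>0$. Let $\pi_i(E)$ be its expected exposure at prices in $E$, divided by $e_i$. Its surplus is $f_i-e_i\,\pi_i\phi_i$. For conservative demand, this suggests a version of Howard's (1960) policy iteration.

**Algorithm-T:**

Step 1) Initialization: In each slot, take a rule that sells out at a fixed admissible price for each type. Set $j=0$.

Step 2) Iteration: Find the tariff $\phi^j$ that solves the $m$ linear equations $\pi_i\phi_i^j=f_i/e_i$. Replace each slot's rule by its $\phi^j$-rule.

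Step 3) Increase $j$ by one and return to Step 2.

**Proposition 4** *If $\lambda$ is conservative, every catalog has a unique break-even tariff $\phi^*$. Algorithm-T is well defined, and $\phi^j\to\phi^*$ at a geometric rate that may depend on the instance.*

Proof: See Section A4 in Appendix A. □

We can now state the first half of our main result. Let $w^*=w(\phi^*)$. Compute $h$ under $\phi^*$ and set $B=\sum_i(\sup h-\inf h)$, where the $i$th term ranges over the types and states of slot $i$.

**Proposition 5** *Let $\lambda$ be conservative. For every catalog, applying the $\phi^*$-rule to each product defines a local policy. Its profit $\Pi^*$ satisfies, for every policy and every $T\ge0$,*

$$\mathbb E\,\Pi(T)\le\mathbb E\,\Pi^*(T)+B,\qquad \big|\mathbb E\,\Pi^*(T)-w^*T\big|\le B.$$

*In particular, it maximizes $J_0$, with value $w^*$. For every $r>0$, it is within $B$ of the optimal value of $J_r$.*

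Proof: See Section A5 in Appendix A. □

A neighbor may be nearly sold out, newly launched or about to be dropped. None of this should alter a product's rule, even though it alters the product's current demand.

As an example, take (5) with $v_i(p)=e^{-\alpha p}$ and interval price lists, and suppose $g_i^*>0$. The optimal price is

$$p_i=\frac1\alpha\ln\frac{\bar\theta_i}{\alpha g_i^*},$$

projected onto the price list. Away from the price bounds, the retailer holds each slot's estimated attraction $\bar\theta_iv_i(p_i)$ constant.

### 5.1 Limits of Decomposition

For $r\ge0$, say that $\lambda$ *decomposes under $J_r$* if, for every catalog, the supremum of $J_r$ over local policies equals its supremum over all policies. The second half of our main result is the following.

**Proposition 6**

i) *$\lambda$ decomposes under $J_0$ if and only if it is conservative.*

ii) *For any fixed $r>0$, $\lambda$ decomposes under $J_r$ if and only if each $\lambda_i$ depends only on $p_i$.*

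Proof: See Section A6 in Appendix A. □

**Corollary 1** *A demand function for substitutes decomposes under the long-run average criterion if and only if it is a Markov chain model of the form (6).*

Proof: Combine Propositions 2 and 6. □

The counterexamples behind Proposition 6 use single-unit products with known scale factors and fixed prices. Thus the obstacle to decomposition is present even without learning. The proposition does not exclude decomposition for particular catalogs.

## 6 Extensions

### 6.1 Unknown Demand Curves With Observed Browsing

In Section 2, a product's price affects its neighbors, but its unknown popularity does not. This restriction can be removed when browsing is observed.

Customers now arrive one at a time and start at slot $i$ with known probability $b_i$. Before each visit, the retailer chooses an action for the visited product, such as its price. The observed outcome specifies a profit and a next destination $j\in\{0,1,\dots,m\}$, where $0$ means leaving. Types, actions and outcomes range over finite sets. Replacement works as before, (1) holds, and permitted removal payoffs are bounded.

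A product's *record* consists of its type and its past actions and outcomes. The record determines the available actions, the removal payoff and whether removal is forced. We assume:

(B1) Given all observations, the law of a visit's outcome depends only on the visited product's record and the action.

(B2) Under each such law, the customer leaves with probability at least $\varepsilon>0$.

(B3) The expected number of further visits until forced removal is bounded, uniformly over records and rules.

For example, each finite batch may carry an independent hidden parameter, with any prior, that determines its purchase and routing probabilities at every price. The assumptions hold if purchase and leaving probabilities are bounded away from zero. A bounded number of instantaneous reorders can be included among the actions.

For $u\in\mathbb R^m$, with $u_0=0$, let $G_i(u)$ be the maximum expected profit of a new product in slot $i$ when each visit ending at $j$ earns an additional $u_j-u_i$.

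**Proposition 7** *Under (B1)–(B3), there is a unique $u^*$ with $G_i(u^*)=0$ for all $i$. Managing each product by a single-product rule that is optimal for $u^*$ earns the optimal average profit per customer, $b\cdot u^*$. Its loss over the first $T$ customers is bounded independently of $T$.*

Proof: See Section A7 in Appendix A. □

### 6.2 Seasonal Traffic

In the model of Section 2, multiply all demand rates by a known factor $\Lambda(t)$, bounded above and away from zero. The time change $t\mapsto\int_0^t\Lambda$ removes this factor. The two inequalities of Proposition 5 then hold with $w^*T$ replaced by $w^*\int_0^T\Lambda$. The tariff and the rules are unchanged.

## 7 Concluding Remarks

For long-run average profit in our model, a single-product problem with the right opportunity cost describes the store exactly whenever demand is conservative. No other demand function has this property for every catalog.

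Three cases remain outside the exact solution. Holding costs and lead times accrue in calendar time and are not covered. Correlated priors destroy the independence of beliefs. So do unknown weights inside a logit denominator when only purchases are observed. It would be useful to know how much coordination is worth in each case.

## APPENDIX A: Main Proofs

### A1. Proof of Proposition 1

Fix all prices except $p_i$ and solve (3) for $\phi_i(p_i)$. This shows continuity. Under the sign condition, evaluating (3) at the coordinatewise minimizers and maximizers gives $w\le0\le w$. Both sums then vanish term by term, so $\phi=0$. This proves (i).

For (ii), choose a basis $\psi^1,\dots,\psi^m$ of tariffs. Define column vectors $M_i(a)=(\psi_i^k(a))_k$ and $\omega=(w(\psi^k))_k$. Let $M(p)$ have columns $M_i(p_i)$, and let $M(\pi)$ have columns $\int M_i\,d\pi_i$. Then

$$M(p)\lambda(p)=\omega. \tag{a1}$$

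By (i), every $M(\pi)$ is nonsingular. These matrices form a compact convex set that contains every $M(p)$. Hence their determinants have one sign and their inverses are uniformly bounded. This gives bijectivity and the norm bound.

Set $x(\pi)=M(\pi)^{-1}\omega$, so that (4) holds. Cramer's rule, multilinearity of the determinant and (a1) give

$$x_i(\pi)=\frac{\int\lambda_i(p)\det M(p)\,\prod_j\pi_j(dp_j)}{\int\det M(p)\,\prod_j\pi_j(dp_j)}\in[\ell,L].\qquad\square$$

### A2. Proof of Proposition 2

Under (6) and (7),

$$\sum_i\lambda_i\phi_i=\sum_ju_j\Big(y_j-\sum_iy_iQ_{ij}\Big)=b\cdot u.$$

The row sums of $Q$ are below one, so $I-Q$ is invertible and $u\mapsto\phi$ is injective. Hence $\lambda$ is conservative.

For the converse, let $p^0$ be the vector of lowest prices and put $b=\lambda(p^0)$. Define $Q_{ii}=0$ and

$$\beta_i(a)=\frac{\lambda_i(a,p^0_{-i})}{b_i},\qquad Q_{ij}(a)=\frac{\lambda_j(a,p^0_{-i})-b_j}{b_i}\quad(j\ne i).$$

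The substitutes condition gives $Q_{ij}\ge0$ and $\beta_i+\sum_jQ_{ij}\le1$.

By Proposition 1, each $u\in\mathbb R^m$ corresponds to a tariff with $\phi_i(p_i^0)=u_i$, and hence with $w=b\cdot u$. Evaluating (3) at $(a,p^0_{-i})$ shows that this tariff is (7). Put $y_i=\lambda_i/\beta_i$. At an arbitrary $p$, (3) becomes $\sum_ju_j(y_j-\sum_iy_iQ_{ij})=b\cdot u$. Since $u$ is arbitrary, (6) follows. □

### A3. Proof of Proposition 3

**Part (i).** The function $F(\bar\theta)$ is bounded. Also $Z_k\le Z_{k+1}/\theta_{\min}$, $Z_k$ is decreasing, and $\int_s^\infty Z_{k+1}=Z_k(s)$. Backward induction in (8) therefore bounds $|H_k|$ by a multiple of $Z_k$.

Let $I(s)$ be the integral over $[0,s]$ of the integrand in (8). Then

$$H_k(s)+I(s)=\max_{\sigma\ge s}\{I(\sigma)+S(k)Z_k(\sigma)\}.$$

This function is Lipschitz and nonincreasing, and it is locally constant where $H_k>S(k)Z_k$. Taking $\sigma=s$ gives $h\ge S(k)$. Differentiating gives $H_k'+Z_kF(\bar\theta)+H_{k+1}\le0$ almost everywhere, with equality where $h>S(k)$. Since $Z_k'=-Z_{k+1}$, division by $Z_k$ yields (9).

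**Part (ii).** In the exposure clock, sales have intensity $\bar\theta$. At price $p$, the process "$h$ plus revenue minus charges" has drift

$$\partial_sh+\bar\theta\,\big[p+h(k+1,s)-h(k,s)\big]-\phi_i(p)\le0. \tag{a2}$$

Under the $\phi$-rule this drift is zero until removal. The exposure needed to sell out has mean at most $n/\theta_{\min}$, and $h$ is bounded, so optional stopping applies. At removal $S(k)\le h$, with equality under the $\phi$-rule. Averaging over types proves (ii).

**Part (iii).** The function $xp-\phi_i(p)$ has increasing differences, so $P$ is nondecreasing. The inequality $Z_kZ_{k+2}\ge Z_{k+1}^2$ shows that $\bar\theta$ is nondecreasing in $k$ and nonincreasing in $s$.

For the deadlines, substitute $q=Z_k(u)/Z_k(s)$ in (8):

$$h(k,s)=\max_{q_0\in[0,1]}\left\{\int_{q_0}^1\left[\frac{F(\bar\theta(k,u))}{\bar\theta(k,u)}+h(k+1,u)\right]dq+S(k)q_0\right\}.$$

For fixed $q$, $u$ increases with $s$. If $\phi_i\ge0$, then $F(x)/x=\max_p\{p-\phi_i(p)/x\}$ is nondecreasing. By backward induction, $h(k,\cdot)$ is nonincreasing. The set where it equals $S(k)$ is therefore empty or a closed half-line. □

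### A4. Proof of Proposition 4

**Bounds.** Every rule has $e_i\le\bar e\triangleq\max_zn_z/\theta_{\min}$. Thus $G_i$ is $\bar e$-Lipschitz in $\phi_i$.

By (1), we can choose $K$ so that $\tilde S_z=\max\{S_z(0),-K\}$ has negative mean. A product's profit is at most $\tilde S_z$ plus a constant times its sales, and its expected sales are at most $\theta_{\max}e_i$. Hence $f_i/e_i$ is bounded above over all rules with $e_i>0$. A rule with $e_i=0$ has negative surplus.

**Existence.** The current rule has zero surplus under $\phi^j$, so $G_i(\phi_i^j)\ge0$. The next rule therefore has expected exposure $e_i'>0$, and Proposition 1 defines $\phi^{j+1}$. If $\pi_i'$ is that rule's price distribution, then

$$\pi_i'(\phi_i^{j+1}-\phi_i^j)=\frac{G_i(\phi_i^j)}{e_i'}\ge0.$$

Write $w^j=w(\phi^j)$. Proposition 1(ii) gives

$$w^{j+1}-w^j\ge\frac{\ell}{\bar e}\sum_iG_i(\phi_i^j),\qquad \|\phi^{j+1}-\phi^j\|\le\frac C\ell\,(w^{j+1}-w^j). \tag{a3}$$

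By (4), $w^j=\sum_ix_if_i/e_i$ is bounded above. So $w^j$ converges, $\phi^j$ converges to a tariff $\phi^*$, and $G_i(\phi_i^*)=0$.

**Rate.** The $\phi^*$-rule has zero surplus, so its expected exposure $e_i^*$ is positive. Its surplus under $\phi^j$ is $e_i^*\pi_i^*(\phi_i^*-\phi_i^j)\le G_i(\phi_i^j)$. By (4) and (a3),

$$w(\phi^*)-w^j\le\frac{L\bar e}{\ell\min_ie_i^*}\,(w^{j+1}-w^j).$$

Thus $w(\phi^*)-w^j$ decays geometrically. By (a3), so does $\|\phi^*-\phi^j\|$.

**Uniqueness.** Let $\phi$ also break even. The $\phi^*$-rule has nonpositive surplus under $\phi$, so $\max(\phi_i-\phi_i^*)\ge0$. By symmetry, $\min(\phi_i-\phi_i^*)\le0$. Proposition 1(i) gives $\phi=\phi^*$. □

### A5. Proof of Proposition 5

**The policy is well defined.** After each sale or removal, and until the next one, slot $i$'s price is a known monotone function $a_i$ of its additional exposure $s_i$. We must solve

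$$\dot s=\lambda\big(a_1(s_1),\dots,a_m(s_m)\big),\qquad s(0)=0.$$

Put $\Psi(s)=\sum_i\int_0^{s_i}M_i(a_i(u))\,du$. By (a1), any solution satisfies $\Psi(s(t))=\omega t$. Since $\Psi(s)-\Psi(s')=M(\pi)(s-s')$ for a suitable $\pi$, the map $\Psi$ is injective. This gives uniqueness.

For existence, approximate each $a_i$ almost everywhere by $A_i$-valued step functions. The corresponding solutions are piecewise linear, with slopes in $[\ell,L]$. A subsequence converges locally uniformly to a path with $\Psi(s(t))=\omega t$. Its coordinates are bi-Lipschitz, so we may differentiate almost everywhere, and (a1) recovers the differential equation.

Solving from event to event gives predictable prices. Successive products in a slot have i.i.d. lifetime exposures with positive mean, and the slot's exposure by time $T$ is at most $LT$. By renewal theory, the expected number of removals is $O(1+T)$.

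**Verification.** Take any policy. Let $\mathcal H(t)$ be the sum of $h$ over the products on display. Before any decision, its mean is $\sum_iG_i(\phi_i^*)=0$.

Multiply (a2) by $\lambda_i(p_t)$ and sum over slots. Apart from removals, $\Pi+\mathcal H$ has drift at most

$$\sum_i\lambda_i(p_t)\phi_i^*(p_{i,t})=w^*.$$

The exceptional exposures in (9) occupy zero time because $\lambda_i\ge\ell$.

A removal changes $\Pi+\mathcal H$ by $S_z(k)-h_z(k,s)+h_{z'}(0,0)$, where $z'$ is the new type. The first difference is nonpositive, and the last term has conditional mean zero. All jumps are bounded and their expected number is finite. Therefore

$$\mathbb E\,\Pi(T)+\mathbb E\,\mathcal H(T)\le w^*T,$$

with equality under the $\phi^*$-rules. Under every policy, $\mathcal H$ lies in the same interval of length $B$, and this interval contains zero. Both inequalities follow. Integrating the first against $re^{-rT}dT$ gives the discounted claim. □

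### A6. Proof of Proposition 6

**Sufficiency.** For $r=0$, apply Proposition 5. For $r>0$ and no cross-price effects, take any policy. Each slot can recover calendar time from its own history. It can use the seed to simulate a private copy of the other slots and then act as the given policy would. This local policy preserves every slot's expected profit.

**Necessity.** Suppose the stated condition fails.

*Step 1: Reduction to finite price sets.* The condition already fails on some finite product grid with at least two prices per slot. This is clear for $r>0$.

For $r=0$, suppose instead that every such grid containing a fixed $p^0$ is conservative. For each $u$, every grid then has a unique tariff with $\phi_i(p_i^0)=u_i$. By uniqueness, these tariffs agree on nested grids, so they define a tariff on $A$. This would make $\lambda$ conservative. We may therefore assume that each $A_i$ is finite.

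*Step 2: A catalog without decisions.* Give slot $i$ one equally likely type for each $a\in A_i$. This type has one unit, $\theta=1$ and price list $\{a\}$. Set $S(0)=-\infty$ and $S(1)=\rho_i(a)-a$, so that a sale earns $\rho_i(a)$.

The price vector is then an irreducible Markov chain in which coordinate $i$ is redrawn uniformly at rate $\lambda_i(p)$. Let $E_i$ denote averaging over coordinate $i$. There are $V$ and $w$, with $w=0$ if $r>0$, such that

$$w+rV(p)=\sum_i\lambda_i(p)\big[\rho_i(p_i)+d_i(p)\big],\qquad d_i\triangleq E_iV-V. \tag{a4}$$

We claim that, for some $\rho$, some $d_i$ depends on $p_{-i}$. Suppose not, and set $\phi_i=\rho_i+d_i$, a function of $p_i$ alone.

If $r=0$, then $\phi$ is a tariff. Since $E_id_i=0$, the means of the $\phi_i$ equal those of the $\rho_i$, which are arbitrary. So $\lambda$ is conservative, a contradiction.

If $r>0$, note that $V(a,p_{-i})-V(a',p_{-i})=d_i(a')-d_i(a)$. Hence $V$ is additive across coordinates, and so is $rV=\sum_i\lambda_i\phi_i$. The linear map $\rho\mapsto\phi$ is injective, because $\phi=0$ forces $V=0$ and then $\rho=0$. It is therefore onto, so $\lambda_i(p)\mathbf 1\{p_i=a\}$ is additive for all $i$ and $a$. Comparing its values at $a$ and at $a'\ne a$ shows that $\lambda_i(a,p_{-i})$ does not depend on $p_{-i}$. This is again a contradiction.

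*Step 3: Adding one decision.* After relabeling, $d_1(\alpha,\cdot)$ is nonconstant for some $\alpha\in A_1$. Let its maximum be $\bar d$, attained at $q^+$, and its minimum be $\bar d-\Delta$, attained at $q^-$. Allow type $\alpha$ in slot 1 to be removed unsold, with payoff $\varepsilon-\bar d$, where $\varepsilon>0$. Condition (1) still holds because the other types cannot be removed unsold.

Put $\xi(q)=\varepsilon-\bar d+d_1(\alpha,q)$, and let $p_0$ be the initial draw. By (a4), every policy satisfies

$$\mathbb E\left[\int_{[0,T]}e^{-rt}d\Pi+e^{-rT}V(p_T)\right]=\mathbb EV(p_0)+wT+\mathbb E\sum_{\tau\le T}e^{-r\tau}\xi\big(p_{-1}(\tau)\big), \tag{a5}$$

where the sum runs over early removals.

A centralized policy can inspect the store at integer times and make one removal if the state is $(\alpha,q^+)$. This event has probability bounded away from zero at each inspection, and $\xi(q^+)=\varepsilon$. Under either criterion, this policy strictly improves on never removing early.

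*Step 4: Local policies cannot improve.* Fix a local policy, and condition on the seed and all primitives of slot 1. This fixes slot 1's price as a function of its cumulative exposure, and it fixes the exposures at which early removals occur.

In slot 1's clock, $p_{-1}$ is now a time-inhomogeneous Markov chain with uniform initial law. Coordinate $j$ is redrawn at rate $\lambda_j/\lambda_1\in[\ell/L,L/\ell]$.

Consider a removal at exposure $\sigma$ and calendar time $\tau$. Let $\tau'$ be the time at which exposure reaches $(\sigma-1)^+$, so that $\tau'\le\tau\le\tau'+1/\ell$. Conditional also on $\tau'$, the probability that $p_{-1}(\tau)=q^-$ is at least some $c>0$ that depends only on $\ell$, $L$ and the grid. For $\sigma\ge1$, it suffices that each other coordinate be redrawn exactly once, to the required value, during the last unit of exposure. For $\sigma<1$, it suffices that the chain start at $q^-$ and stay there.

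Choose $\varepsilon=c\Delta e^{-r/\ell}$. Since $\xi(q)\le\varepsilon-\Delta\mathbf 1\{q=q^-\}$, the conditional mean of this removal's term is at most

$$e^{-r\tau'}\big(\varepsilon-c\Delta e^{-r/\ell}\big)=0.$$

For $r>0$, sum over all removals and let $T\to\infty$ in (a5). The local policy gains nothing.

For $r=0$, sum over removals with $\tau'\le T$. This sum differs from the one in (a5) only by removals in $(T,T+1/\ell]$. Each new product must be sold with probability at least $1/2$, and slot 1's expected sales in this interval are at most $L/\ell$. The expected number of these removals is thus at most $2(1+L/\ell)$. Since $\xi$ is bounded, the local policy gains at most a constant, and it gains nothing in $J_0$. □

### A7. Proof of Proposition 7

Let $N$ be the number of visits a product receives, and define

$$g_i(u)=\sup\frac{\mathbb E\big[\text{lifetime profit}+\sum_{\text{visits}}u_{\text{destination}}\big]}{\mathbb EN}$$

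over rules with $\mathbb EN>0$. As in Section A4, lifetime profit is at most $\tilde S_z$ plus a constant times $N$, so $g_i(u)$ is finite. By (B2), $\|g(u)-g(u')\|\le(1-\varepsilon)\|u-u'\|$. Hence $g$ has a unique fixed point $u^*$.

By (B3), the single-product value $h_i^u$ is bounded over records. It satisfies the Bellman equation, whose maximum is attained because there are finitely many choices. Optional stopping and (B3) show that a rule selecting maximizers is optimal.

A rule with $\mathbb EN>0$ has surplus equal to $\mathbb EN$ times the difference between its ratio and $u_i$. A rule with $\mathbb EN=0$ has negative surplus. Since $\mathbb EN$ is bounded and the maximum surplus is attained, $G_i(u)=0$ if and only if $g_i(u)=u_i$. This proves existence and uniqueness.

Take $u=u^*$ and any store policy with integrable removal counts. Consider cumulative profit, plus $\sum_ih_i^u$, plus the value of $u$ at the current customer's position. By (B1) and the Bellman equation, its conditional expected increment at a visit is nonpositive. The same holds at a replacement, because $G_i(u)=0$. Both are zero under the maximizing rules, whose removal counts are integrable because each product is kept for at least one visit with a fixed positive probability.

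Each arrival adds $b\cdot u$ in expectation, and the first $T$ customers make at most $T/\varepsilon$ visits in expectation. When the last of them leaves, the position term is $u_0=0$. Therefore

$$\mathbb E\,\Pi(T)+\mathbb E\sum_ih_i^u\le T\,b\cdot u,$$

with equality under the maximizing rules. Boundedness of the $h_i^u$ completes the proof. □

## References

Adelman, D., A.J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* **56**(3) 712–727.

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi. 2019. MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.* **67**(5) 1453–1485.

Araman, V.F., R. Caldentey. 2009. Dynamic pricing for nonperishable products with demand learning. *Oper. Res.* **57**(5) 1169–1188.

Bertsimas, D., J. Niño-Mora. 1996. Conservation laws, extended polymatroids and multiarmed bandit problems. *Math. Oper. Res.* **21**(2) 257–306.

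Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Oper. Res.* **64**(4) 886–905.

Brown, D.B., J.E. Smith. 2020. Index policies and performance bounds for dynamic selection problems. *Management Sci.* **66**(7) 3029–3050.

Caro, F., J. Gallien. 2007. Dynamic assortment with demand learning for seasonal consumer goods. *Management Sci.* **53**(2) 276–292.

Dong, J., A.S. Simsek, H. Topaloglu. 2019. Pricing problems under the Markov chain choice model. *Production Oper. Management* **28**(1) 157–175.

Farias, V.F., B. Van Roy. 2010. Dynamic pricing with a prior on market response. *Oper. Res.* **58**(1) 16–29.

Feldman, J.B., H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Oper. Res.* **65**(5) 1322–1342.

Howard, R.A. 1960. *Dynamic Programming and Markov Processes*. MIT Press, Cambridge, MA.

Kleywegt, A.J., H. Shao. 2022. Revenue management under the Markov chain choice model with joint price and assortment decisions. arXiv:2204.04774.

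Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing Service Oper. Management* **10**(2) 288–310.

Samuelson, P.A. 1951. Abstract of a theorem concerning substitutability in open Leontief models. T.C. Koopmans, ed., *Activity Analysis of Production and Allocation*. Wiley, New York.

Su, Y., A. Désir, A. Parmentier. 2026. Scalable dynamic pricing of substitutable products through structure-guided policy learning. arXiv:2609.24605.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.

Zhang, D., D. Adelman. 2009. An approximate dynamic programming approach to network revenue management with customer choice. *Transportation Sci.* **43**(3) 381–394.
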